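# The minimax signal strength for selecting idiosyncratic factors depends on the number of weak common factors

Claude

*Autonomous unpublished manuscript*

Regression against estimated common and idiosyncratic factors is usually studied under pervasive common factors. In this paper, the smallest coefficient size at which any method can be selection consistent is determined, up to constants, for every lower bound on the factor strength, including zero. The model is Gaussian with $p\to\infty$, $p=o(n)$, at most $m$ common factors for a fixed $m$, bounded response variance, and unknown idiosyncratic variances bounded away from zero and infinity. The loading space has leverage at most $h$, where $2m/p\le h\le p^{-1/2}$, and $o(1/h)$ coefficients are non-zero. When the factors may be arbitrarily weak and $ph/\log p\to\infty$, every additional factor changes the order of the threshold. For example, if $h=p^{-1/2}$ and $n\ge p^{3/2}$, the threshold is $n^{-1/4}(p^{-1/2}\log p)^{1/(4m)}$. The lower bound holds already for one non-zero coefficient and known, equal variances. It is attained by a polynomial-time estimator that does not know the factor strength.

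**AMS 2000 subject classifications:** Primary 62J05, 62C20; secondary 62H25.

**Keywords and phrases:** Factor analysis, Information percolation, Krylov subspace, Minimax lower bound, Selection consistency, Weak factors.

## 1. INTRODUCTION

Common factors make covariates correlated and thereby hinder variable selection. Kneip and Sarda [11] address this by adding principal components to the regression. Zhang and Ng [20] regress on the common and idiosyncratic factors fitted by maximum likelihood, which allows heteroscedasticity. They state selection consistency for $p=o(n)$ and $d=o(p)$, where $n$, $p$ and $d$ are the numbers of observations, covariates and relevant covariates. Their argument asks the non-zero coefficients to dominate $\lambda d+d/p$, where $\lambda$ is the penalty level. It also uses the conditions of Bai and Li [3], under which every factor has strength of order $p$. Related guarantees are given in [7] and [8] for factor-adjusted regression, and in [6] and [9] for hidden confounding.

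Lower bounds under weak factors are known for other targets. Zhu [22] obtains minimax rates for entries of the common component and for panel regression, and the panel problem is studied further in [2]. Without factors, the signal needed for selection is of order $(\log p/n)^{1/2}$, see [18]. To our knowledge, the corresponding threshold for the model of [20] with weak factors has not been determined.

In this paper, the threshold is found to constant factors as a function of $n$, $p$, the factor strength $\theta$, the number of factors $m$ and the leverage $h$ of the loading space. The conditions are those in the abstract, stated precisely in sections 2.1 and 3.1. There are three consequences.

1. Strength of constant order is enough for the factor-free threshold $(\log p/n)^{1/2}$. It is also necessary when $nh/\log p\to\infty$.
2. With no assumption on strength, the threshold can be polynomially larger. Once $ph/\log p\to\infty$, its exponent depends on $m$. The hardest factors then lie below the level $(p/n)^{1/2}$ associated with the phase transition of principal components [4, 15].
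3. Heteroscedasticity and the number of relevant covariates do not affect the order.

The lower bound arranges the factors in a chain that starts at the response, and hides the relevant covariate at the far end. Each link loses information, and the loss is bounded by the percolation method of [1] and [16]. Chains of this shape are familiar from lower bounds in convex optimization [14].

The estimator follows the chain with a Krylov polynomial, as partial least squares does [10]. Each power uses fresh observations, in the spirit of [12]. The estimator also borrows iterative hard thresholding [5], diagonal imputation [19, 21], and risk estimation on held-out data [17].

Section 2 gives the model and the estimator, and section 3 the matching bounds. Section 4 works out two examples and section 5 concludes. All proofs are in the appendices.

## 2. REGRESSION AGAINST IDIOSYNCRATIC FACTORS WITH WEAK COMMON FACTORS

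### 2.1 Factor model and parameter space

As in [20], $n$ independent copies of $(x,y)$ are observed, where

$$y=b^Tf+\gamma^T\eta+\epsilon,\qquad x=\Lambda f+\eta. \tag{1}$$

Here $f\sim N(0,I_m)$, $\eta\sim N(0,\Phi)$ and $\epsilon\sim N(0,\sigma^2)$ are independent, $\sigma\ge0$, and $\Phi=\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2)$. The $p\times m$ matrix $\Lambda$ may have any rank. The aim is to find $I_0=\{j:\gamma_j\ne0\}$.

Fix $C_0\ge2$. For $\theta\ge0$, let $\mathcal P(\theta)$ be the set of models (1) such that

- (P1) $C_0^{-1}\le\sigma_j^2\le C_0$ for all $j$, and $\mathrm{Var}(y)\le C_0$;
- (P2) $|I_0|\le d$;
- (P3) $\|z\|_\infty^2\le h\|z\|^2$ for all $z$ in the column space of $\Lambda$;
- (P4) every non-zero eigenvalue of $\Lambda^T\Lambda$ is at least $\theta$.

Condition (P3) says that the diagonal entries of the hat matrix of $\Lambda$ are at most $h$. It keeps a sparse vector from being mistaken for a loading vector. The setting of [3] and [20] has $h\asymp1/p$ and $\theta\asymp p$. The class $\mathcal P(0)$ makes no assumption on strength.

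### 2.2 Cross-fitted Krylov estimation

Let $\Omega=\mathrm{Var}(x)^{-1}$, $\Psi=\Phi^{-1}$, and let $\beta$ be the population coefficient of $y$ on $x$. By Lemma 3,

$$\Omega=\Psi-K,\qquad K=LL^T,\qquad \beta=\gamma+Lv, \tag{2}$$

for a $p\times m$ matrix $L$ and a bounded vector $v$. Thus $\gamma=\beta-Kw$ for some $w$, and the estimator searches for a $w$ of moderate norm that nearly achieves this. Put

$$r=p/n,\qquad \nu=(\log p/n)^{1/2},\qquad a=\nu^2/h.$$

Split the sample into $m+7$ batches of size $N=\lfloor n/(m+7)\rfloor$. For batch $i$, with design matrix $X_i$, let $\hat\beta_i$ be the least squares estimator and $\hat\Omega_i=(N-p+1)(X_i^TX_i)^{-1}$.

**Step 1. (Variances)** Compute $\hat\Psi$ from batches 1 and 2 as in Appendix C. Set $K_i=\hat\Psi-\hat\Omega_i$ for $i\ge3$.

**Step 2. (Candidates)** Consider all $k,s\in\{0,\dots,m\}$ and all $\lambda_1,\dots,\lambda_s$ in the grid $\{j\sqrt r\,p^{-m}:1\le j\le p^{m+1}\}$. Let $U$ contain the $k$ leading eigenvectors of $K_3$, and define

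$$G_i=U(U^TK_iU)^{-1}U^T,\qquad S_l=K_{8+l}-K_{8+l}G_{8+l}K_{8+l}\quad(1\le l<m),$$

$$R'=\sum_{i=1}^s\frac1{\lambda_i}\Big(I-\frac{S_{i-1}}{\lambda_{i-1}}\Big)\cdots\Big(I-\frac{S_1}{\lambda_1}\Big),\qquad R=G_4+(I-G_5K_5)R'(I-K_4G_4).$$

Here $G_i=0$ if $k=0$, and choices that require a singular inverse are skipped. Start from $\bar\gamma=0$ and repeat

$$w\leftarrow R(\hat\beta_4-\bar\gamma),\qquad \bar\gamma\leftarrow H_d(\hat\beta_4-K_6w) \tag{3}$$

$\lceil\log_2n\rceil$ times, where $H_d$ keeps the $d$ entries of largest modulus. The last pair $(\bar\gamma,w)$ is a candidate.

**Step 3. (Validation)** Choose the candidate that minimizes

$$\hat{\mathcal L}=(\hat\beta_7-\bar\gamma-K_7w)^T(\hat\beta_8-\bar\gamma-K_8w)+a(1+\|w\|^2).$$

Denote its second component by $\hat w$ and the minimum by $\hat{\mathcal L}_*$.

**Step 4. (Selection)** Put

$$\tilde\gamma=\hat\beta_7-K_7\hat w,\qquad \hat\rho=C_*\{h\max(\hat{\mathcal L}_*,0)\}^{1/2},\qquad \hat\gamma_j=\tilde\gamma_j1\{|\tilde\gamma_j|>\hat\rho\}.$$

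The constant $C_*$ depends only on $m$ and $C_0$. The procedure uses $m$, $d$, $h$ and $C_0$, but not $\theta$. For fixed $m$, it needs polynomially many arithmetic operations and eigendecompositions.

## 3. MAIN RESULTS

### 3.1 Notation

The Euclidean and operator norms are written $\|\cdot\|$. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $m$ and $C_0$. Let $\gamma_{\min}=\min_{j\in I_0}|\gamma_j|$, with $\gamma_{\min}=\infty$ if $I_0$ is empty. The following conditions are used.

- (A1) $p\to\infty$ and $p=o(n)$.
- (A2) $d\ge1$ and $dh\to0$.
- (A3) $2m/p\le h\le p^{-1/2}$.
- (A4) $m\ge1$ is fixed.

When $h\asymp1/p$, (A2) is the condition $d=o(p)$ of [20]. Define

$$V(t)=1+\frac1t\Big(1+\frac rt\Big)\Big(1+\frac r{t^2}\Big)^{m-1},\qquad t>0.$$

Let $\kappa$ be the unique root of $\kappa=aV(\kappa)$, and put

$$\rho(\theta)^2=\nu^2V(\theta\vee\kappa)=\max_{t\ge\theta,\ t>0}\ \min\{ht,\ \nu^2V(t)\}. \tag{4}$$

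Informally, $ht$ is the squared bias from ignoring factors of strength $t$, and $\nu^2V(t)$ is the squared error from removing them. Removal takes a polynomial of degree $m-1$ in noisy copies of $K$, and each multiplication inflates the variance by $1+r/t^2$.

### 3.2 The minimax signal strength

**Theorem 3.1.** *Suppose that (A1) to (A4) hold. For every $\varepsilon>0$ there is $c>0$ such that the following is true for all large $n$. For every $\theta\ge0$ and every estimator $\hat I$, some model in $\mathcal P(\theta)$ has*

$$\Phi=I_p,\qquad |I_0|=1,\qquad \gamma_{\min}\ge c\rho(\theta),\qquad P(\hat I=I_0)\le\varepsilon.$$

**Theorem 3.2.** *Suppose that (A1) to (A4) hold. The constants in the procedure of section 2.2 can be chosen so that, uniformly over $\theta\ge0$ and $\mathcal P(\theta)$, with probability going to one,*

$$\|\tilde\gamma-\gamma\|_\infty\le\hat\rho\le C\rho(\theta).$$

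*On this event no irrelevant covariate is selected, and $\mathrm{sign}(\hat\gamma)=\mathrm{sign}(\gamma)$ if $\gamma_{\min}>2C\rho(\theta)$.*

Hence $\rho(\theta)$ is both the minimax signal strength for selection and the minimax rate in the maximum norm. The intervals $\tilde\gamma_j\pm\hat\rho$ have simultaneous coverage over all of $\mathcal P(0)$, and their width is of optimal order on every $\mathcal P(\theta)$.

**Corollary 1.** *Suppose that (A1) to (A4) hold.*

*(a) If $h\le\log p/p$, then $\rho(0)\asymp\nu+(h\log p/n)^{1/4}$.*

*(b) If $h\ge\log p/p$, then*

$$\rho(0)\asymp h^{1/2}\Big(\frac pn\Big)^{1/4}\max\left\{\Big(\frac{\log p}{ph}\Big)^{\frac1{4m}},\ \Big(\frac{\log p}{h\sqrt{np}}\Big)^{\frac1{4m+2}}\right\}.$$

*(c) $\rho(\theta)=O(\nu)$ if and only if $\max\{\theta,\ \log p/(nh)\}$ is bounded away from zero.*

If $ph/\log p\to\infty$, both ratios in (b) tend to zero. Replacing $m$ by $m+1$ then multiplies the threshold by an unbounded factor, and $\kappa=o(\sqrt r)$.

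The exponent $1/2$ in (A3) cannot be replaced by a smaller number that works for all $m$. This follows from the next result, because $(m-1)/(2m-1)\to1/2$.

**Proposition 1.** *Fix $m\ge2$ and $0<\phi<(m-1)/(2m-1)$. Let $p\to\infty$, $n\ge p^2$, $d=1$, $h=p^{-\phi}$ and $\rho_*^2=h\sqrt r\,p^{-1/(4m-2)}$. Then $\rho_*/\rho(0)\to\infty$. Moreover, there is $c>0$ such that, for all large $n$, every estimator has $P(\hat I=I_0)\le3/4$ at some model in $\mathcal P(0)$ with $\gamma_{\min}\ge c\rho_*$.*

## 4. EXAMPLES

### 4.1 Evenly spread loadings

Let $h\asymp1/p$ and $d=o(p)$, as in [20]. For $\theta\ge1$ the threshold is $(\log p/n)^{1/2}$. So the strength of order $p$ assumed there can be reduced to a constant, and the required signal need not grow with $d$. For $\theta=0$ the threshold is

$$(\log p/n)^{1/2}+\{\log p/(np)\}^{1/4}.$$

The second term dominates when $n\gg p\log p$. In that range some assumption on strength is necessary for the usual rate.

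### 4.2 Unevenly spread loadings

Let $h=p^{-1/2}$ and $d=o(\sqrt p)$. This permits factors that load on only about $\sqrt p$ covariates. For $n\ge p^{3/2}$, Corollary 1(b) gives

$$\rho(0)\asymp n^{-1/4}\big(p^{-1/2}\log p\big)^{1/(4m)}.$$

*Table 1. Order of the minimax signal strength for $h=p^{-1/2}$ and $n=p^2$*

| Strength | $m$ | Threshold |
|---|---|---|
| $\theta\ge1$ | any fixed value | $p^{-1}(\log p)^{1/2}$ |
| $\theta=0$ | 1 | $p^{-5/8}(\log p)^{1/4}$ |
| $\theta=0$ | 2 | $p^{-9/16}(\log p)^{1/8}$ |
| $\theta=0$ | 3 | $p^{-13/24}(\log p)^{1/12}$ |

## 5. CONCLUSION

Under (A1) to (A4), Theorems 3.1 and 3.2 determine how small the coefficients and how weak the factors may be in regression against idiosyncratic factors. The constants are not sharp, and the estimator is designed to prove attainability rather than for routine use. The exact order for $h>p^{-1/2}$ is not obtained here. Proposition 1 shows that formula (4) fails in part of that range.

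## APPENDIX A. PROOFS OF MAIN RESULTS

In the proofs of the two theorems, write $t=\theta\vee\kappa$, $V=V(t)$ and $\rho=\rho(\theta)$. Since $V(\cdot)$ is decreasing,

$$\max(1,1/t)\le V\le t/a,\qquad \rho^2=haV\le ht. \tag{5}$$

**Proof of Theorem 3.1.** Let $\delta=c\rho$ with $c$ small, and let $J$ be uniform on $\{1,\dots,p\}$. We construct a prior that, with probability going to one, gives a model in $\mathcal P(\theta)$ with $\Phi=I_p$, $I_0=\{J\}$ and $|\gamma_J|\ge\delta/(m+1)$. Let $P_j$ be the law, given $J=j$, of the data together with some extra information. We find a law $P_0$ such that

$$\max_j\mathrm{KL}(P_j\|P_0)\lesssim c^2\log p. \tag{6}$$

By Fano's inequality, any estimator then finds $J$ with probability at most $Cc^2+o(1)$, which proves the theorem.

If $t\ge1$, take $\Lambda=0$, $b=0$, $\Phi=I_p$, $\sigma=1$ and $\gamma=\delta e_J$. Let $P_0$ correspond to $\gamma=0$. The divergence is $n\delta^2/2$ and $V\lesssim1$, so (6) holds.

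Now let $t<1$. For a small constant $c_1$ chosen below, put $k=m$ if $t<c_1\sqrt r$, and $k=1$ otherwise. From the definition of $V$,

$$\frac1V\gtrsim\begin{cases}(t^2/r)^{m-1}\min(t,\ t^2/r),&t<c_1\sqrt r,\\ t,&t\ge c_1\sqrt r.\end{cases} \tag{7}$$

Also $\rho^4\lesssim\nu^2$. In the first case this follows from $\rho^2\le h\sqrt r\le\nu$, and in the second from $\rho^4\le ht\,\nu^2V$.

*The prior.* Let $u_{jl}$, for $j\le p$ and $l\le k$, be independent uniform signs, and put $\alpha^2=(k+1)^2t/p$. For each observation, draw independent standard normal $g_0,\dots,g_k$ and set

$$y=g_0,\qquad x_j=\alpha\sum_{l=1}^ku_{jl}(g_{l-1}+g_l)+\delta1\{j=J\}g_k+\varepsilon_j. \tag{8}$$

The $\varepsilon_j$ are independent centered normal variables. They have variance one, except that $\mathrm{Var}(\varepsilon_J)=1-\delta^2/(k+1)$.

The vector $F=(g_{l-1}+g_l)_{l\le k}$ has a tridiagonal covariance matrix $D$, with smallest eigenvalue $4\sin^2\{\pi/(2k+2)\}\ge4/(k+1)^2$. It is independent of the standard normal variable $g_*=(k+1)^{-1/2}\sum_l(-1)^lg_l$. Comparing coefficients gives

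$$g_k=\zeta^TF+\frac{(-1)^k}{\sqrt{k+1}}\,g_*,\qquad \zeta_l=\frac{(-1)^{k-l}\,l}{k+1}. \tag{9}$$

Take $f=D^{-1/2}F$, and include the $g_*$ term in $\eta_J$. Then (8) has the form (1), after adding $m-k$ factors with zero loadings. Its parameters are

$$\Phi=I_p,\qquad \gamma=\mathrm{Cov}(\eta,y)=\frac{(-1)^k\delta}{k+1}\,e_J,\qquad \Lambda=BD^{1/2},\qquad B=\alpha(u_{jl})+\delta e_J\zeta^T.$$

The law of large numbers, applied to the rows other than $J$, gives $B^TB\succeq\frac34p\alpha^2I_k$ with probability going to one. On that event $\Lambda^T\Lambda\succeq tI_k$, so (P4) holds. By (5), $\delta/\alpha\le c\sqrt{hp}$. Hence, by (A3), every leverage is at most

$$\frac{4m}{3p}\Big(1+\frac\delta\alpha\Big)^2\le\frac43\big(2^{-1/2}+c\sqrt m\big)^2h\le h$$

for small $c$. So (P3) holds.

*Extra information.* Index the observations by $i$. Write the design matrix as the sum of $2k+1$ arrays with independent Gaussian noises. Their signal parts are

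$$\alpha u_{jl}g_{i,l-1}\quad\text{and}\quad\alpha u_{jl}g_{il}\quad(l\le k),\qquad\text{and}\qquad\delta1\{j=J\}g_{ik}.$$

Every noise variance is $v_0=1/(2k+1)$, except in column $J$ of the last array, where it is $v_1=v_0-\delta^2/(k+1)$. Reveal all these arrays, all $g_{i0}$, and all $|g_{il}|$.

Let $\mathcal D$ be everything revealed except the last array. Its law does not depend on $J$. Under $P_0$, let $\mathcal D$ have this law, and let the last array be independent noise of variance $v_0$.

Write $z_1,\dots,z_n$ for column $J$ of the last array, and let $\mu_i=E\{\mathrm{sign}(g_{ik})\mid\mathcal D,z_1,\dots,z_{i-1}\}$ under $P_J$. Since $Ez_i^2\ge v_1$, changing the reference law of $z_i$ from $N(0,v_1)$ to $N(0,v_0)$ adds at most

$$\tfrac12\{\log(v_0/v_1)-1+v_1/v_0\}\lesssim\delta^4$$

to the divergence. The chain rule and Lemma 2 therefore give

$$\mathrm{KL}(P_J\|P_0)\lesssim n\delta^4+\delta^2\sum_{i=1}^nE(g_{ik}^2\mu_i^2). \tag{10}$$

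*Counting paths.* Condition on all $|g_{il}|$. The signs in $\mathcal G_l=\{g_{il}\}_i$ and $\mathcal U_l=\{u_{jl}\}_j$ are the vertices of a graph with layers

$$\mathcal G_0,\ \mathcal U_1,\ \mathcal G_1,\ \dots,\ \mathcal U_k,\ \mathcal G_k.$$

The first $2k$ arrays join consecutive layers completely. An edge at the vertex $g_{i'l}$ has squared weight $\alpha^2g_{i'l}^2/v_0$. The known layer $\mathcal G_0$ is the root. Each $z_{i'}$ with $i'<i$ joins $g_{i'k}$ to the root, with squared weight $\delta^2g_{i'k}^2/v_1$.

Apply Lemma 1, multiply by $g_{ik}^2$, and take expectations. Along a self-avoiding path each Gaussian variable occurs to a power at most four. After summing over the vertex reached, a step from a $\mathcal G$ layer to a $\mathcal U$ layer thus contributes a factor at most $Cp\alpha^2\lesssim t$. A step from a $\mathcal U$ layer to a $\mathcal G$ layer contributes at most $Cn\alpha^2\lesssim t/r$. A pair of steps contributes at most $Ct^2/r$.

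Suppose that $t<c_1\sqrt r$, with $c_1$ so small that $Ct^2/r\le1/2$. A path from $\mathcal G_m$ to $\mathcal G_0$ has at least $m$ pairs of steps, and the paths ending with a $z$ edge contribute $O(\delta^2)$. Summing the geometric series,

$$E(g_{ik}^2\mu_i^2)\lesssim(t^2/r)^m+\delta^2.$$

Revealing $\mathcal U_1$ as well can only increase the left side. A path to $\mathcal U_1$ has at least $m-1$ pairs of steps and one further step, so also

$$E(g_{ik}^2\mu_i^2)\lesssim t(t^2/r)^{m-1}+\delta^2.$$

If $t\ge c_1\sqrt r$, then $k=1$. After $\mathcal U_1$ is revealed every path has a single step, and the bound is $Ct$.

By (7), $E(g_{ik}^2\mu_i^2)\lesssim1/V+\delta^2$ in all cases. The right side of (10) is therefore at most $C(n\delta^2/V+n\delta^4)\lesssim c^2n\nu^2$, which is (6). □

**Proof of Theorem 3.2.** We may assume $\theta\le1$. Indeed, for $\theta\ge1$ we have $\mathcal P(\theta)\subset\mathcal P(1)$ and $\rho(\theta)\asymp\nu$. Put $E_i=K_i-K$ and $\xi_i=\hat\beta_i-\beta$. All statements below hold with probability going to one. For a candidate, define

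$$\mathcal L=\|\beta-\bar\gamma-Kw\|^2+a(1+\|w\|^2).$$

*One candidate is good.* Take $R$ from Lemma 5. In an iteration of (3), put $\Delta=\gamma-\bar\gamma$. Then $w=R(\Delta+Lv+\xi_4)$, and

$$\hat\beta_4-K_6w-\gamma=(Lv-Kw)+\xi_4-E_6w.$$

Let $\|z\|_{(2d)}$ be the largest norm of $2d$ coordinates of $z$. Restricting to the union of the two supports shows that $\|H_d(z)-\gamma\|\le2\|z-\gamma\|_{(2d)}$. By Lemmas 3, 4 and 5, the new iterate has error at most

$$C\sqrt{dh}\,\|Lv-Kw\|+C\sqrt d\,\nu(1+\|w\|)\lesssim\sqrt{dh}\,\big(\|\Delta\|+\sqrt{aV}\big).$$

Lemma 4 applies because $w$ lies in a union of at most $p^{2d}$ subspaces of dimension at most $2d+1$, all independent of batch 6.

By (A2), the new error is at most $(\|\Delta\|+\sqrt{aV})/2$. Since $\|\gamma\|\lesssim1$ and $a\ge1/n$, the last two iterates have error $O(\sqrt{aV})$. Lemma 5 then shows that this candidate has $\mathcal L\lesssim aV$.

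*Validation is accurate.* There are polynomially many candidates in $p$, and they are independent of batches 7 and 8. For a candidate, put $z=\beta-\bar\gamma-Kw$, $W^2=1+\|w\|^2$ and $\zeta_i=\xi_i-E_iw$. Apply Lemma 4 to batch 7, and then to batch 8 conditionally on batch 7. Simultaneously for all candidates,

$$\|\zeta_7\|_\infty\lesssim\nu W,\qquad \|\zeta_7\|\lesssim\sqrt r\,W,$$

$$|\hat{\mathcal L}-\mathcal L|=|z^T\zeta_7+z^T\zeta_8+\zeta_7^T\zeta_8|\lesssim\nu W\|z\|+\nu\sqrt r\,W^2.$$

Now $\nu=\sqrt{ha}$, and (A3) gives $\nu\sqrt r\le a/\sqrt{\log p}$. Hence $\hat{\mathcal L}/\mathcal L\to1$ uniformly over the candidates. In particular $\hat{\mathcal L}_*\lesssim aV$, and so $\hat\rho\lesssim\rho$.

*The error is bounded by $\hat\rho$.* For the chosen candidate, let $u=Lv-K\hat w$. The vectors $z$ and $u$ agree outside at most $2d$ coordinates, so Lemma 3 gives $\|z\|^2\ge(1-Cdh)\|u\|^2$. As $\tilde\gamma-\gamma=u+\zeta_7$,

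$$\|\tilde\gamma-\gamma\|_\infty\lesssim\sqrt h\,\|z\|+\nu W\lesssim(h\mathcal L)^{1/2}\lesssim(h\hat{\mathcal L}_*)^{1/2}.$$

Choose $C_*$ larger than the implied constant. The assertions on $\hat\gamma$ follow. □

**Proof of Corollary 1.** Expanding $V$ and using $r/t^2\le1+(r/t^2)^m$ gives

$$V(t)\asymp1+t^{-1}+r^{m-1}t^{1-2m}+r^mt^{-2m}.$$

Therefore

$$\kappa\asymp a+a^{1/2}+\sqrt r\,(a/r)^{1/(2m)}+\sqrt r\,(a/\sqrt r)^{1/(2m+1)}. \tag{11}$$

Also $\rho(0)^2=h\kappa$. If $a\ge r$, then $\kappa\ge\sqrt a\ge\sqrt r$ by (5). So $V(\kappa)\asymp1+1/\kappa$ and $\kappa\asymp a+\sqrt a$, which gives (a). If $a\le r$, the third term of (11) dominates the first two, which gives (b).

Finally, $V(\theta\vee\kappa)$ is bounded exactly when $\theta\vee\kappa$ is bounded away from zero. By (11), $\kappa$ is bounded away from zero exactly when $a$ is. This gives (c). □

**Proof of Proposition 1.** Formula (11) does not use (A3). For $n\ge p^2$ it gives $\kappa\asymp\sqrt r\,(p^{\phi-1}\log p)^{1/(2m)}$. Since $(1-\phi)/(2m)>1/(4m-2)$, we have $\rho_*/\rho(0)\to\infty$.

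Put $t=c_2\sqrt r\,p^{-1/(4m-2)}$, $\alpha^2=(m+1)^2t/p$ and $\delta=c\sqrt{ht}$, with $c_2$ and $c$ small. Under the hypothesis $H_1$, let

$$y=g_0,\qquad x_j=\alpha\sum_{l=1}^mu_{jl}(g_{l-1}+g_l)+\delta1\{j=1\}g_0+\varepsilon_j,$$

with standard normal $\varepsilon_j$. Under $H_0$, delete the term $\alpha u_{jm}g_m$.

Under $H_0$, the variable $g_0$ is a combination of the $m$ factors with coefficients $\pm1$, so $\gamma=0$. Under $H_1$, the mirror image of (9) gives $\gamma=\delta e_1/(m+1+\delta^2)$. The earlier leverage calculation shows that both priors lie in $\mathcal P(0)$ with probability going to one.

Subtract $\delta y$ from the first covariate, and split the design into $2m$ arrays as before. Reveal the arrays, all $|g_{il}|$, and the layers $\mathcal G_0$ and $\mathcal U_1$. Only the array with signal $\alpha u_{jm}g_{im}$ differs between the hypotheses. The chain rule over its entries and Lemma 2 give

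$$\mathrm{KL}(H_1\|H_0)\lesssim np\alpha^4+\alpha^2\sum_{i,j}E(g_{im}^2\mu_{ij}^2).$$

Here $\mu_{ij}$ is the conditional mean of $u_{jm}\mathrm{sign}(g_{im})$ given the other revealed information and the earlier entries.

Apply Lemma 1 to these two vertices. Paths that avoid the root contribute $O(\alpha^2)$, since their last vertex is prescribed. A path through the root consists of a path from $\mathcal G_m$ to $\mathcal U_1$ and a disjoint path from $\mathcal U_m$ to $\mathcal U_1$. Such paths contribute $O\{t(t^2/r)^{2m-2}\}$. Thus

$$\mathrm{KL}(H_1\|H_0)\lesssim t^2/r+p(t^2/r)^{2m-1}=o(1)+c_2^{4m-2}.$$

For small $c_2$, Pinsker's inequality bounds the total variation distance by $1/4$. The average probability of correct selection is then at most $5/8$, and the claim follows. □

## APPENDIX B. TECHNICAL LEMMAS

The first lemma is a form of the percolation bounds of [1] and [16]. A proof is included for completeness.

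**Lemma 1.** *In a finite multigraph, let a root have sign $+1$ and let the other vertices have independent uniform signs $s_u$. For each edge $e=uu'$, observe $Y_e=w_es_us_{u'}+Z_e$, where the $Z_e$ are independent $N(0,1)$ variables. For distinct vertices $u$ and $u'$,*

$$E\big[E(s_us_{u'}\mid Y)^2\big]\le\sum_\pi\prod_{e\in\pi}w_e^2,$$

*where $\pi$ runs over the self-avoiding paths from $u$ to $u'$.*

Vertices of known sign can be merged into the root, by multiplying the observations on their edges by these signs.

*Proof.* Fix an edge with sign product $\tau$ and observation $Y_e$, and let $\mathcal W$ be all other observations. Write $E(s_us_{u'}\mid\mathcal W,\tau)=A+B\tau$, with $A$ and $B$ depending on $\mathcal W$. Then

$$E(s_us_{u'}\mid\mathcal W,Y_e)=A+BE(\tau\mid\mathcal W,Y_e).$$

Let $q=P(\tau=1\mid\mathcal W)$, and let $p_\pm$ be the $N(\pm w_e,1)$ densities. The fraction of $\mathrm{Var}(\tau\mid\mathcal W)$ explained by $Y_e$ is

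$$q(1-q)\int\frac{(p_+-p_-)^2}{qp_++(1-q)p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2=2(1-e^{-w_e^2/2})\le w_e^2.$$

The first inequality is the Cauchy–Schwarz inequality.

Replace $Y_e$ by an observation that reveals $\tau$ with probability $\min(w_e^2,1)$ and is blank otherwise. This observation explains exactly the fraction $\min(w_e^2,1)$, so the quantity to be bounded does not decrease. Do this for every edge in turn.

If no path of revealed edges joins $u$ and $u'$, one of their components avoids the root. Flipping its signs shows that the conditional mean is zero. A union bound over paths completes the proof. □

**Lemma 2.** *Let $\tau$ be a random sign with mean $\mu$, and let $Z\sim N(0,1)$ be independent of it. The Kullback–Leibler divergence of the law of $w\tau+Z$ from $N(0,1)$ is at most $w^4/2+w^2\mu^2$.*

*Proof.* It is at most $\log(1+\chi^2)=\log(\cosh w^2+\mu^2\sinh w^2)\le\log\cosh w^2+\mu^2\tanh w^2$. □

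**Lemma 3.** *On $\mathcal P(\theta)$, the representation (2) holds with $\|v\|\lesssim1$. Every $z$ in the column space of $L$ satisfies $\|z\|_\infty\le C_0^2\sqrt h\,\|z\|$. If $\theta\le1$, the non-zero eigenvalues of $K$ are at least $c_0\theta$, where $c_0=1/(2C_0^2)$.*

*Proof.* Put $\Theta=\Lambda^T\Psi\Lambda$ and $L=\Psi\Lambda(I+\Theta)^{-1/2}$. Woodbury's identity gives $\Omega=\Psi-LL^T$ and $\Omega\Lambda=L(I+\Theta)^{-1/2}$. Since $\beta=\Omega(\Lambda b+\Phi\gamma)$, we may take

$$v=(I+\Theta)^{-1/2}b-L^T\Phi\gamma.$$

This vector is bounded, because $L^T\Phi L=\Theta(I+\Theta)^{-1}$ and $\|b\|^2+\gamma^T\Phi\gamma\le C_0$. The second claim follows from (P1) and (P3). The third follows from $L^TL\succeq C_0^{-1}\Theta(I+\Theta)^{-1}$ and $\Theta\succeq C_0^{-1}\Lambda^T\Lambda$, as these matrices have equal rank. □

**Lemma 4.** *Let $x\ge\log p$. Let $\mathcal S$ be a union of at most $e^x$ subspaces of dimension at most $x$, chosen independently of batch $i$. With probability at least $1-C/p$, for all unit vectors $u,u'\in\mathcal S$,*

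$$|u^T(\hat\Omega_i-\Omega)u'|+|u^T\xi_i|\lesssim(x/n)^{1/2}.$$

*For $i\ge3$, on the event of Lemma 6, the same holds with $E_i$ in place of $\hat\Omega_i-\Omega$.*

*Proof.* It suffices to treat $x\le p$, since $x=p$ allows $\mathcal S=\mathbb R^p$. For fixed $u$, the ratio $u^T\Omega u/u^T(X_i^TX_i)^{-1}u$ has the $\chi^2_{N-p+1}$ distribution [13, Theorem 3.2.12]. Given $X_i$, the variable $u^T\xi_i$ is centered normal with variance at most $C_0u^T(X_i^TX_i)^{-1}u$.

Since $\|\Omega\|\le C_0$ and $x=o(n)$, the bound holds for a fixed $u=u'$ except with probability $Ce^{-9x}$. Take a union bound over $1/4$-nets of the unit spheres of all sums of two of the subspaces. There are at most $e^{2x}9^{2x}$ such points. For the last claim, use $E_i=(\hat\Psi-\Psi)-(\hat\Omega_i-\Omega)$. □

The choices $x=p$, $x\asymp\log p$ and $x\asymp d\log p$ give bounds of order $\sqrt r$, $\nu$ and $\omega=\sqrt d\,\nu$ respectively. Note that $\omega=\sqrt{dha}\le\sqrt a$ for large $n$.

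**Lemma 5.** *Assume (A1) to (A4) and $\theta\le1$, and let $t$ and $V$ be as in (5). There is a choice of $k,s,\lambda_1,\dots,\lambda_s$, determined by the parameters and the first three batches, with the following property. With probability going to one, for every $\Delta$ with at most $2d$ non-zero entries, the vector $z=\Delta+Lv+\xi_4$ satisfies*

$$\sqrt a\,\|Rz\|+\|KRz-Lv\|\lesssim\|\Delta\|+\sqrt{aV}.$$

*Proof. Choice of $k$.* By Lemma 4, we may work on the event that $\|E_i\|+\|\xi_i\|\le C_2\sqrt r/4$ for all $i\ge3$. Put $\tau=\max(C_2\sqrt r,\ c_0t/2)$, and let $k$ be the number of eigenvalues of $K_3$ above $\tau$. Weyl's inequality gives $k\le m$. The eigenvalues of $U^TKU$ and $U^TK_iU$ are at least $\tau/2$. Define

$$G=U(U^TKU)^{-1}U^T,\qquad Q=I-GK,\qquad S=KQ.$$

Since $(I-UU^T)KU=-(I-UU^T)E_3U$, we have $\|KG\|\le2$. Also $\|E_iG_i\|\le1/2$. Direct multiplication gives

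$$G_i=G(I-E_iG_i)=(I-G_iE_i)G,\qquad I-K_iG_i=Q^T(I-E_iG_i), \tag{12}$$

$$K_i-K_iG_iK_i=S+Q^T(E_i-E_iG_iE_i)Q. \tag{13}$$

The matrix $\Pi=L^TGL$ is an orthogonal projection of rank $k$, with $Q^TL=L(I-\Pi)$ and $S=L(I-\Pi)L^T$. Thus

$$0\preceq S\preceq K,\qquad SU=0,\qquad \|S\|\le5\tau/4,\qquad \mathrm{rank}\,S=\mathrm{rank}\,K-k.$$

By interlacing, the non-zero eigenvalues of $S$ are at least the smallest non-zero eigenvalue of $K$.

*Choice of the polynomial.* Let $\mu_1\ge\dots\ge\mu_s$ be the eigenvalues of $S$ that are at least $c_0t$, so that $s\le m-k$. Every other eigenvalue is at most $aV$. Indeed, if $t=\kappa$ then $t=aV$. If $t=\theta$, the other eigenvalues are zero by Lemma 3.

If $s\ge1$, then necessarily $\tau=C_2\sqrt r$, and so $t\lesssim\mu_l\lesssim\sqrt r$. Choose grid points $\lambda_l\in[\mu_l,\ \mu_l+\sqrt r\,p^{-m}]$, and put $q(x)=\prod_{l\le s}(1-x/\lambda_l)$. Then $0\le q\le1$ on $[0,c_0t]$.

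By (5) and (A3), $t^2\ge a\ge rp^{-1/2}$. Hence

$$|q(\mu_l)|\lesssim p^{-m}(\sqrt r/t)^m\le p^{-1/4},\qquad \mu_lq(\mu_l)^2\lesssim\sqrt r\,p^{-1/2}\le a/\sqrt r\lesssim a/t\le aV.$$

For every $s\ge0$ it follows that

$$\|q(S)\|\lesssim1,\qquad \|q(S)Q^TL\|^2=\|q(S)Sq(S)\|\lesssim aV. \tag{14}$$

*The size of $Rz$.* Put $\Gamma=r^{(s-1)/2}/(\lambda_1\cdots\lambda_s)$ if $s\ge1$, and $\Gamma=0$ otherwise. For $s\ge1$, (13) shows that $I-S_l/\lambda_l$ and $I-S/\lambda_l$ have norms $O(\sqrt r/\lambda_l)$. So $\|R'\|\lesssim\Gamma$. Let $z'=(I-K_4G_4)z$ and $M=\|G_4z\|+\Gamma\|z'\|$. Then $\|Rz\|\lesssim M$, and we claim that

$$M\lesssim a^{-1/2}\|\Delta\|+\sqrt V. \tag{15}$$

Since $GKG=G$, we have $\|GL\|^2=\|G\|\le2/\tau$. By (12),

$$\|G_4z\|\lesssim\|\Delta\|/\tau+\tau^{-1/2}+1.$$

This satisfies (15), because $\tau\gtrsim t$, $t^2\ge a$ and $V\ge\max(1,1/t)$.

For $s\ge1$, (12) also gives

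$$\|z'\|\lesssim\|\Delta\|+\sqrt{\mu_1}+\sqrt r+1\{k\ge1\}\,r^{1/4},$$

and the choice of the $\lambda_l$ gives $\Gamma^2\lesssim\mu_1^{-2}(r/t^2)^{m-k-1}$. With $V_0=t^{-1}(r/t^2)^{m-1}$, this implies

$$\Gamma^2\lesssim V_0/t,\qquad \Gamma^2(\mu_1+r)\lesssim V_0(1+r/t),\qquad 1\{k\ge1\}\,\Gamma^2\sqrt r\lesssim V_0t/\sqrt r\lesssim V_0.$$

As $V_0(1+r/t)\le V\le t/a$, the claim (15) follows.

*The size of $KRz-Lv$.* Once batch 4 is fixed, $z$ ranges over a union of at most $p^{2d}$ subspaces of dimension at most $2d+1$. The same is true of its linear images. So Lemma 4 applies at level $\omega$ to each batch from which such an image is independent. Below, $O(\cdot)$ denotes a vector with norm of the stated order.

First, $w'=R'z'$ is independent of batch 5. By (12),

$$K(I-G_5K_5)w'=Sw'-KG_5E_5Qw'=Sw'+O(\omega M).$$

Here $\|KG_5\|\lesssim1$, and only the $k$ coordinates $U^TE_5Qw'$ enter.

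Second, replace each $S_l$ in $R'$ by $S$. The resulting matrix $R_0'$ satisfies $SR_0'=I-q(S)$, by telescoping. The difference $S(R'-R_0')z'$ is a sum, over $l<i\le s$, of the terms

$$-\frac1{\lambda_i\lambda_l}\prod_{l<l'<i}\Big(I-\frac S{\lambda_{l'}}\Big)\,S(S_l-S)y_l,\qquad y_l=\Big(I-\frac{S_{l-1}}{\lambda_{l-1}}\Big)\cdots\Big(I-\frac{S_1}{\lambda_1}\Big)z'.$$

The vector $y_l$ is independent of batch $8+l$, and $SQ^T$ has rank at most $m$. By (13), Lemma 4 and $\|G_{8+l}E_{8+l}\|\le1/2$,

$$\|S(S_l-S)y_l\|\lesssim\sqrt r\,\omega\|y_l\|.$$

Each term is therefore $O(\omega\Gamma\|z'\|)$. We conclude that

$$KRz=KG_4z+\{I-q(S)\}z'+O(\omega M)=T(z-E_4G_4z)+O(\omega M),$$

where the second equality uses (12) and

$$T=KG+\{I-q(S)\}Q^T=I-q(S)Q^T.$$

The matrix $T$ is bounded, has rank at most $m$, and is independent of batch 4. Lemma 4 gives $\|TE_4G_4z\|\lesssim\nu M$ and $\|T\xi_4\|\lesssim\nu$. By (14), $\|TLv-Lv\|\lesssim\sqrt{aV}$. Altogether,

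$$\|KRz-Lv\|\lesssim\|\Delta\|+\sqrt{aV}+\nu+\omega M.$$

The lemma follows from (15) and $\nu\le\omega\le\sqrt a$. □

## APPENDIX C. ALGORITHM FOR THE IDIOSYNCRATIC VARIANCES

For a symmetric matrix $A$, let $A_\tau^-=\sum\lambda^{-1}uu^T$, where the sum is over the orthonormal eigenpairs $(\lambda,u)$ with $\lambda>\tau$. Put $\epsilon_l=\max(2^{1-l}C_0,\ C_1\sqrt r)$ for a large constant $C_1$.

**Step 1. (Initial value)** Set $\Psi^{(0)}=0$.

**Step 2. (Imputation)** For $0\le l<\lceil\log_2n\rceil$, put $A=\Psi^{(l)}-\hat\Omega_1$ and $\tau=\epsilon_l/\sqrt h$, and set

$$\Psi^{(l+1)}=\mathrm{diag}(\hat\Omega_1+AA_\tau^-A).$$

Denote the last iterate by $\bar\Psi$.

**Step 3. (Refinement)** Put $A=\bar\Psi-\hat\Omega_1$, $A'=\bar\Psi-\hat\Omega_2$ and $\tau=C_1\sqrt r$, and set

$$\hat\Psi=\mathrm{diag}(\hat\Omega_2+A'A_\tau^-A').$$

**Lemma 6.** *Under (A1) to (A4), $\|\hat\Psi-\Psi\|\lesssim\nu$ with probability going to one, uniformly over $\mathcal P(0)$.*

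*Proof.* Let $A=K+E$ and $A'=K+E'$ be symmetric, with $\|E\|\le\tau$. Write $G=A_\tau^-$, and let $U$ contain the retained eigenvectors. There are at most $m$ of them. We have $\|GA\|\le1$, $\|GK\|\le2$ and $\|A-AGA\|\le\tau$. Expanding $K=A-E$ gives $\|K-KGK\|\le5\tau$.

The row and column spaces of $K-KGK$ lie in the column space of $L$. By Lemma 3, the projection of $e_j$ on that space has norm $O(\sqrt h)$. Since

$$A'GA'-K=(KGK-K)+E'GK+KGE'+E'GE',$$

it follows that

$$|(A'GA'-K)_{jj}|\lesssim h\tau+\sqrt h\,\|U^TE'e_j\|+\frac{\|U^TE'e_j\|^2}\tau\lesssim h\tau+\frac{\|U^TE'e_j\|^2}\tau. \tag{16}$$

By the first part of Lemma 4, $\|\hat\Omega_1-\Omega\|\lesssim\sqrt r$, and the diagonal entries of $\hat\Omega_1-\Omega$ and $\hat\Omega_2-\Omega$ are $O(\nu)$. We show by induction that $\|\Psi^{(l)}-\hat\Omega_1-K\|\le\epsilon_l$. This holds for $l=0$. If it holds for $l$, then (16) with $A'=A$ gives

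$$\|\Psi^{(l+1)}-\Psi\|\lesssim\nu+\sqrt h\,\epsilon_l.$$

Since $h\to0$ and $\epsilon_l\le2\epsilon_{l+1}$, the claim holds for $l+1$ when $C_1$ is large. At the end of Step 2 we therefore have $\|\bar\Psi-\Psi\|\lesssim\nu+\sqrt{hr}$ and $\|\bar\Psi-\hat\Omega_1-K\|\le C_1\sqrt r$.

In Step 3, $U$ is independent of batch 2, so $\max_j\|U^TE'e_j\|\lesssim\nu+\sqrt{hr}$. Applying (16) once more,

$$\|\hat\Psi-\Psi\|\lesssim\nu+h\sqrt r+\nu^2/\sqrt r\lesssim\nu,$$

because $h\sqrt r\le\nu\le\sqrt r$. □
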